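# A SHORT PROOF OF THE ORACLE INEQUALITY FOR I.I.D. GAUSSIAN CONTINUOUS TIME MOVING AVERAGE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ independent paths of the process $X(t)=\int_0^t a(t-s)\,dW(s)$, observed on $[0,T]$. Comte and Genon-Catalot (2021) obtained an oracle inequality for penalized projection estimators of $g=a^2$ in the trigonometric and Laguerre bases. We give a short elementary proof which treats both bases together. It improves the constants and removes the remainder of order $T\log(N)/N$ from the Laguerre bound. Their second oracle inequality follows without any asymptotics of Laguerre functions. We also correct one coefficient: the term $\int_T^\infty g^2$ has coefficient 1 in their statement, 16 in their proof and 4 in ours, and we show that the statement with coefficient 1 is false.

**Keywords.** Bernstein inequality. Continuous time moving average. Laguerre basis. Model selection. Projection estimators.

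**MSC 2010.** 62G05, 62M09.

## 1. Introduction

When data consist of many independent curves, the dynamics that generate them can be estimated without assuming stationarity or a parametric form. An example is the continuous time moving average (CMA) process

$$X(t)=\int_0^t a(t-s)\,dW(s),\tag{1}$$

where $W$ is a Brownian motion and $a$ is deterministic. We observe independent copies $X_1,\dots,X_N$ of $X$ on $[0,T]$ and want to estimate $g=a^2$.

For a single stationary path, kernel estimation was studied by Brockwell *et al.* (2013). The i.i.d. setting is due to Comte and Genon-Catalot (2021), referred to below as CG. Their main result (Theorem 1) states that a penalized choice of the projection dimension achieves the best compromise between squared bias and penalty. Their proof, the only one we know, decomposes a contrast into two empirical processes and splits each of them over good and bad events. The four suprema are then bounded for each basis in turn, using a deviation inequality of Laurent and Massart (2000), Rosenthal's inequality and a second family of Laguerre functions.

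The present proof has three steps.

1. One application of the Cauchy–Schwarz inequality bounds the stochastic error, in all dimensions at once, by a deterministic factor times a single random variable $U$.
2. The Laplace transform of the $\chi^2$ law controls $U$.
3. Pythagoras' theorem turns these bounds into the oracle inequality.

The ingredients have known origins. Reducing the randomness to a $\chi^2$ variable at each fixed time, compared with a level of order $\log(N)/N$, is an idea of CG. Deriving an $\mathbb L^2$ Bernstein inequality from the differential equation of an orthogonal system is classical (see Guessab and Milovanović (1994), Jung *et al.* (1997)). The last step is a comparison in the manner of Lepskii (1990); for its link with model selection, see Birgé (2001). Our contribution is to observe that the quadratic form of the Laguerre equation matches the penalty of CG exactly, boundary term included, which allows the reduction to $U$.

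Section 2 defines the estimators and gives the bound on a fixed space. Section 3 states the oracle inequalities and compares them with those of CG. Section 4 contains concluding remarks. Proofs are in Section 5, the main theorem being proved in Sections 5.1 and 5.2. Section 6 lists the textbook facts on Laguerre functions that we use.

## 2. Projection estimators on a fixed space

### 2.1. Assumption and collections of models

Throughout, $N\ge2$, $T\ge1$, and processes are taken jointly measurable. The only assumption on $a$ is:

- **[H0]** $g=a^2\in\mathbb L^1(\mathbb R^+)\cap\mathbb L^2(\mathbb R^+)$.

Set

$$G(u)=\int_0^u g(s)\,ds=\mathbb E X^2(u),\qquad \widehat G(u)=\frac1N\sum_{i=1}^N X_i^2(u).$$

CG also assume that $\int_0^1G^2(u)u^{-1}du<\infty$ (their [H2]). This follows from [H0], since $G^2(u)\le u\int g^2$.

We use two nested collections of spaces $S_m$ of dimension $m$.

- **(Trig)** For odd $m$, the space $S_m\subset\mathbb L^2([0,T])$ consists of the $T$-periodic trigonometric polynomials of degree at most $(m-1)/2$. Here $g$ is estimated on $[0,T]$ and is identified with $g\mathbf 1_{[0,T]}$.
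- **(Lag)** The space $S_m\subset\mathbb L^2(\mathbb R^+)$ is spanned by the Laguerre functions $\ell_0,\dots,\ell_{m-1}$ (see Section 6).

The norm and scalar product are those of the ambient space, and $h_m$ denotes the orthogonal projection of a function $h$ on $S_m$. We write $g=f+r$, where

$$f=g\mathbf 1_{[0,T]},\qquad r=g\mathbf 1_{(T,\infty)}.$$

Thus $r=0$ in the trigonometric case.

### 2.2. Estimator and pathwise bound

The estimator of CG is the element $\tilde g_m$ of $S_m$ such that

$$\langle\tilde g_m,h\rangle=h(T)\widehat G(T)-\int_0^T h'(u)\widehat G(u)\,du\qquad\text{for all }h\in S_m.\tag{2}$$

For $k\le m$, $\tilde g_k$ is the projection of $\tilde g_m$ on $S_k$. By integration by parts, replacing $\widehat G$ by $G$ in (2) gives $\langle f,h\rangle$. In particular $\mathbb E\tilde g_m=f_m$.

Let $Z(u)=\widehat G(u)/G(u)-1$ if $G(u)>0$, and $Z(u)=0$ otherwise. In the first case, $Z(u)$ has the law of $\chi^2(N)/N-1$. Define

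$$\begin{aligned}
&\text{(Lag)}& v(m)&=m\Big(G^2(T)+\int_0^T\frac{G^2(u)}u\,du\Big),& c&=2,\\
&\text{(Trig)}& v(m)&=m^2\,\frac{G^2(T)}T,& c&=2\pi^2.
\end{aligned}$$

**Lemma 1.** *Assume* [H0]. *There is a deterministic probability measure $\mu$ on $[0,T]$ such that, almost surely, for all $m$,*

$$\|\tilde g_m-f_m\|^2\le c\,v(m)\,U,\qquad\text{where }U=\int Z^2\,d\mu .$$

## 3. Adaptive procedure under [H0]

Let $\mathcal M$ be a finite set of dimensions with largest element $M$. The selection rule of CG is

$$\widetilde m\in\arg\min_{m\in\mathcal M}\big\{-\|\tilde g_m\|^2+\mathrm{pen}(m)\big\},\qquad \mathrm{pen}(m)=\kappa\,v(m)\frac{\log N}N.\tag{3}$$

**Theorem 1.** *Assume* [H0] *and let $\kappa\ge\kappa_0:=512\,c$. Then, for both bases,*

$$\mathbb E\|\tilde g_{\widetilde m}-g\|^2\le\min_{m\in\mathcal M}\Big\{2\|g-g_m\|^2+\frac52\,\mathrm{pen}(m)\Big\}+4\|r_M\|^2+\kappa_0\frac{v(M)}{N^3}.\tag{4}$$

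These values of $\kappa_0$ do not exceed those of CG. Their collections are $\mathcal M=\{m:m^2\le N\}$ for (Trig) and $\mathcal M=\{m:m\le N/\log T\}$, with $T>1$, for (Lag). Inserting these bounds on $M$ in (4), and using $\|r_M\|\le\|r\|$, gives their Theorem 1.

**Corollary 1.** *Assume* [H0] *and let $\kappa\ge\kappa_0$. For these collections,*

$$\mathbb E\|\tilde g_{\widetilde m}-g\|^2\le4\min_{m\in\mathcal M}\big\{\|g-g_m\|^2+\mathrm{pen}(m)\big\}+C(T,N),\tag{5}$$

*where $C(T,N)$ is, according to the basis,*

$$C^{(Trig)}(T,N)=\frac{\kappa_0}N\Big(\frac1T+\frac{G^2(T)}{T\sqrt N}\Big),$$

$$C^{(Lag)}(T,N)=32\,G^2(T)\frac{T\log N}N+\lambda\int_T^\infty g^2+\frac CN\Big(\frac{TG^2(T)}N+\int_0^T\frac{G^2(u)}u\,du\Big),$$

*with $\lambda=4$ and $C=\kappa_0\max(1,1/\log T)$. The first term of each remainder can be deleted.*

The proof in CG takes $N\ge68$ and bounds the Laguerre dimensions by $N$, which corresponds to $T\ge e$. In that range our constant is $C=\kappa_0$. If the first term of $C^{(Lag)}$ is kept, a numerical $C$ works for all $T\ge e^{1/N}$: it suffices to choose $C\ge\kappa_0$ such that $\kappa_0\le32\log N+C/N$ for all $N$.

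CG state (5) with $\lambda=1$, but their proof (Section 7.2.1) ends with $\lambda=16$. The stated value cannot be obtained by any proof.

**Proposition 1.** *Consider the Laguerre basis with $T=\log N$ and $\mathcal M=\{m:m\le N/\log T\}$, and fix any $\kappa\ge10^5$. For all large $N$ there is a kernel $a=a_N$ satisfying* [H0] *such that*

$$\mathbb E\|\tilde g_{\widetilde m}-g\|^2\ge\int_T^\infty g^2+N^6,$$

*whereas the right-hand side of* (5) *with $\lambda=1$ and any fixed $C$ equals $\int_T^\infty g^2+O(\log^2N)$.*

On the other hand, every $\lambda>1$ is possible if the other constants are enlarged (Remark 1).

Our argument also gives Theorem 2 of CG, which is the case $d=3$ of the next statement.

**Theorem 2.** *Assume* [H0]. *Consider the Laguerre basis with $T\ge6N^{1/3}$ and $\mathcal M=\{m:m^3\le N\}$. In* (3), *take $v(m)=G^2(T)m^d$ with $d=2$ or $d=3$. There are numerical constants $\kappa_0^\star$ and $C$ such that, for $\kappa\ge\kappa_0^\star$,*

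$$\mathbb E\|\tilde g_{\widetilde m}-g\|^2\le4\min_{m\in\mathcal M}\big\{\|g-g_m\|^2+\mathrm{pen}(m)\big\}+C\,\frac{G^2(T)}N.$$

## 4. Concluding remarks

CG point out a conflict in their Laguerre bound: $\int_T^\infty g^2$ calls for a large $T$, while $T/N$ calls for a small one. The second term is absent from (4), where $v(m)$ grows only logarithmically with $T$. One may therefore take $T$ to be any fixed power of $N$ at a logarithmic cost.

The proof uses (1) only through the fact that $X(u)$ is centered Gaussian with variance $G(u)$ for each fixed $u$. The results thus hold for any measurable process with these one-dimensional marginals. We do not address whether the factor $\log N$ in the penalty is necessary.

## 5. Proofs

### 5.1. Proof of Lemma 1

We may assume $G(T)>0$, since otherwise $\tilde g_m=f_m=0$. Let $h=\tilde g_m-f_m\in S_m$. As $\widehat G-G=GZ$, formula (2) gives

$$\|h\|^2=h(T)G(T)Z(T)-\int_0^Th'GZ.$$

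For any positive weight $w$ on $(0,T]$, the Cauchy–Schwarz inequality yields

$$\|h\|^4\le\Big(h^2(T)+\int_0^Tw\,h'^2\Big)\int Z^2\,d\nu,\qquad \nu=G^2(T)\,\delta_T+\frac{G^2(u)}{w(u)}\mathbf 1_{(0,T]}(u)\,du.\tag{6}$$

Let $|\nu|$ be the mass of $\nu$ and set $\mu=\nu/|\nu|$. It suffices to choose $w$, independent of $m$, such that $|\nu|$ times the bracket in (6) is at most $c\,v(m)\|h\|^2$.

*(Trig)* Take $w=T$, so that $|\nu|\le2G^2(T)$. Expanding $h$ in the trigonometric basis gives $h^2(T)\le (m/T)\|h\|^2$ and $\|h'\|\le\pi(m-1)\|h\|/T$. Hence the bracket is at most $\pi^2m^2\|h\|^2/T$.

*(Lag)* Take $w(u)=u$, so that $m|\nu|=v(m)$. The Laguerre equation reads $-(u\ell_j')'+u\ell_j=(2j+1)\ell_j$. Integrating by parts, we get for every $h\in S_m$

$$\int_0^\infty u\,(h'^2+h^2)\,du=\sum_{j<m}(2j+1)\langle h,\ell_j\rangle^2\le(2m-1)\|h\|^2.\tag{7}$$

Since $T\ge1$,

$$h^2(T)=-2\int_T^\infty hh'\le\int_T^\infty u\,(h'^2+h^2)\,du.$$

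So the bracket is at most the left-hand side of (7), hence at most $2m\|h\|^2$. $\square$

### 5.2. Proof of Theorem 1

We need one probabilistic lemma and one deterministic lemma.

**Lemma 2.** *There is a random variable $V\ge0$ with $\mathbb EV\le2\sqrt N$ such that, for all $t\ge2$,*

$$U\le\frac{64\,t^2}{9N\log N}\,(1+e^{-t}V).$$

**Proof.** If $\xi$ is standard Gaussian and $|s|\le1/4$, then

$$\log\mathbb Ee^{s(\xi^2-1)}=-s-\tfrac12\log(1-2s)=\sum_{k\ge2}\frac{(2s)^k}{2k}\le2s^2.$$

Take $s=\frac38\sqrt{\log(N)/N}\le\frac14$ and $Y=sNZ$. For every $u$,

$$\mathbb Ee^{|Y(u)|}\le\mathbb Ee^{Y(u)}+\mathbb Ee^{-Y(u)}\le2e^{2Ns^2}\le2\sqrt N.$$

Set $V=\int e^{|Y|}d\mu$. As $y^2e^{-y}$ decreases on $[2,\infty)$, we have $Y^2\le t^2(1+e^{|Y|-t})$. Integrating with respect to $\mu$ gives the claim. $\square$

**Lemma 3.** *Suppose that $e_m:=\|\tilde g_m-g_m\|^2\le\frac14\mathrm{pen}(m)+R$ for all $m\in\mathcal M$. Then, for all $m\in\mathcal M$,*

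$$\|\tilde g_{\widetilde m}-g\|^2\le2\|g-g_m\|^2+\tfrac52\,\mathrm{pen}(m)+2R.$$

**Proof.** Write $k=\widetilde m$ and $B=\|g-g_m\|^2$.

If $k\le m$, then (3) gives $\|\tilde g_m-\tilde g_k\|^2=\|\tilde g_m\|^2-\|\tilde g_k\|^2\le\mathrm{pen}(m)$. Therefore

$$\|\tilde g_k-g\|^2=B+\|\tilde g_k-g_m\|^2\le B+2\,\mathrm{pen}(m)+2e_m\le B+\tfrac52\,\mathrm{pen}(m)+2R.$$

If $k>m$, then $\tilde g_m$ is the point of $S_m$ closest to $\tilde g_k$, and (3) gives

$$\mathrm{pen}(k)-\mathrm{pen}(m)\le\|\tilde g_k-\tilde g_m\|^2\le\|\tilde g_k-g_m\|^2\le2e_k+2B.$$

Together with $e_k\le\frac14\mathrm{pen}(k)+R$, this yields $e_k\le B+\frac12\mathrm{pen}(m)+2R$. We conclude with $\|\tilde g_k-g\|^2\le B+e_k$. $\square$

We now prove the theorem. Write $g_m=f_m+r_m$, and apply Lemma 1 and then Lemma 2 with $t=3\log N\ge2$. For all $m\in\mathcal M$,

$$e_m\le2c\,v(m)U+2\|r_M\|^2\le\frac{\kappa_0}4\,v(m)\frac{\log N}N\Big(1+\frac V{N^3}\Big)+2\|r_M\|^2.$$

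Since $v$ is nondecreasing, Lemma 3 applies with

$$R=2\|r_M\|^2+\frac{\kappa_0}4\,v(M)\frac{\log N}{N^4}\,V.$$

As $\mathbb EV\le2\sqrt N$ and $\log N\le\sqrt N$, we have $2\,\mathbb ER\le4\|r_M\|^2+\kappa_0v(M)/N^3$. This is (4). $\square$

**Remark 1.** Let $0<\varepsilon\le1/4$, and use $(x+y)^2\le(1+\varepsilon^{-1})x^2+(1+\varepsilon)y^2$ in the bound on $e_m$ and in the case $k\le m$. For $\kappa\ge64c(1+\varepsilon)/\varepsilon^2$, one gets $e_m\le\varepsilon\,\mathrm{pen}(m)+R$, where $\|r_M\|^2$ has coefficient $1+\varepsilon$ in $R$. The two cases of Lemma 3 then multiply $R$ by $1+\varepsilon$ and by $(1-2\varepsilon)^{-1}$ respectively. So the coefficient 4 in (4) becomes $(1+\varepsilon)/(1-2\varepsilon)$, with the other constants depending on $\varepsilon$.

### 5.3. Proof of Theorem 2

*Change of weight.* Let $h\in S_m$, and let $p$ be $h$ or $h'$. Then $up\in S_{m+1}$, so the Cauchy–Schwarz inequality and (7) give

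$$\|up\|^4\le\int_0^\infty up^2\,du\int_0^\infty u\,(up)^2\,du\le(2m-1)(2m+1)\|h\|^2\|up\|^2.$$

Hence

$$\|uh\|\le2m\|h\|,\qquad\|uh'\|\le2m\|h\|.\tag{8}$$

By (9) below, $\|h'\|^2\le\|h\|^2\sum_{j<m}(4j+1)\le2m^2\|h\|^2$. We saw in Section 5.1 that $h^2(T)\le2m\|h\|^2$.

With $w(u)=1+u^2$, the bracket in (6) is therefore at most $8m^2\|h\|^2$, and $|\nu|\le(1+\pi/2)G^2(T)$. Thus Lemma 1 holds for the present $v$ with $c=21$. Section 5.2 then gives (4) with $\kappa_0^\star=512\cdot21$, and the last term of (4) is at most $\kappa_0^\star G^2(T)/N^2$.

*The term $\|r_M\|$.* For $h\in S_M$, iterating (8) and using the inequality of arithmetic and geometric means gives

$$\|u^Mh\|\le2^MM(M+1)\cdots(2M-1)\|h\|\le(3M)^M\|h\|.$$

As $T\ge6M$, it follows that $\|h\mathbf 1_{(T,\infty)}\|\le\eta\|h\|$, where $\eta=2^{-M}\le1/2$. Apply this to $h=r_M$, using $\|r_M\|^2=\langle r,r_M\rangle$, and then to $h=g_M$:

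$$\|r_M\|\le\eta\|r\|\le\eta\|g-g_M\|+\eta^2\big(\|f_M\|+\|r_M\|\big).$$

Since $|\ell_j|\le\sqrt2$, we have $\|f_M\|\le\sqrt{2M}\,G(T)$. Hence $\|r_M\|\le\frac23\big(\|g-g_M\|+\eta\sqrt{2M}\,G(T)\big)$. From $(x+y)^2\le\frac98x^2+9y^2$ we obtain

$$4\|r_M\|^2\le2\|g-g_M\|^2+32M4^{-M}G^2(T).$$

Finally, $\|g-g_M\|\le\|g-g_m\|$ for $m\in\mathcal M$, and $NM4^{-M}\le(M+1)^3M4^{-M}$ is bounded. Substituting in (4) ends the proof. $\square$

### 5.4. Proof of Proposition 1

The data do not depend on the values of $g$ beyond $T$. We use this freedom to make $g$ large where the estimator is negative. All inequalities below are for $N$ large enough.

Let $n=\lceil10T\rceil$ and

$$p(u)=(T-u)e^{-u}\in S_2,\qquad q(u)=(u/T)^ne^{-u}\in S_{n+1}.$$

Set $f=p\mathbf 1_{[0,T]}$, $r=q\mathbf 1_{(T,\infty)}$ and $a=\sqrt{f+r}$. Then [H0] holds, and

$$\|f\|\le T,\qquad\|f-p\|=\frac1{2N},\qquad\|q-r\|\le1.$$

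Moreover $G(T)\ge T-1$ and $G(u)\le T\min(u,1)$, so $m\le v(m)\le T^3m$. Since $n+1\in\mathcal M$ and $\|g-g_{n+1}\|\le\|g-q\|\le T+1$, the right-hand side of (5) with $\lambda=1$ is $\|r\|^2+O(T^2)$.

*The selected dimension is 2 with high probability.* Let $\Omega=\{V\le N^{21}\}$. By Markov's inequality, $\mathbb P(\Omega^c)\le N^{-20}$. Since $\kappa\ge10^5$, Lemma 1 and Lemma 2 with $t=21\log N$ give $\|\tilde g_m-f_m\|^2\le\mathrm{pen}(m)/4$ on $\Omega$. So on $\Omega$, for all $m\ge2$,

$$\|\tilde g_m-p\|\le\tfrac12\sqrt{\mathrm{pen}(m)}+\frac1{2N}<\sqrt{\mathrm{pen}(m)/3}.$$

For $m\ge3$, as $p\in S_2$, this implies

$$\|\tilde g_m\|^2-\|\tilde g_2\|^2\le\|\tilde g_m-p\|^2<\mathrm{pen}(m)/3\le\mathrm{pen}(m)-\mathrm{pen}(2).$$

For $m\le1$, as $\langle p,\ell_1\rangle^2=1/8$ and $\mathrm{pen}(2)\to0$, we have

$$\|\tilde g_2\|^2-\|\tilde g_m\|^2\ge\langle\tilde g_2,\ell_1\rangle^2=\tfrac18+o(1)>\mathrm{pen}(2).$$

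Thus $\widetilde m=2$ on $\Omega$. Since $\mathbb EU\le2/N$, Lemma 1 also gives $\mathbb E\|\tilde g_M\|^2\le T^2+4T^3\le N^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|\tilde g_{\widetilde m}-\tilde g_2\|\le\mathbb E\big(\|\tilde g_M\|\mathbf 1_{\Omega^c}\big)\le N^{-9}.$$

*Lower bound on the risk.* Using $\langle f,r\rangle=0$ and $\mathbb E\tilde g_2=f_2$, we get

$$\mathbb E\|\tilde g_{\widetilde m}-g\|^2-\|r\|^2\ge-2\,\mathbb E\langle\tilde g_{\widetilde m},r\rangle\ge-2\langle f_2,q\rangle-2T-2N^{-9}\|q\|.$$

Set $A=n!/(2T)^n$. From $n!\ge(n/e)^n$ we get $A\ge(5/e)^{10T}\ge N^6$. Since $\|f_2-p\|\le1/(2N)$, we can write $f_2=(\alpha-\beta u)e^{-u}$ with $\alpha=T+o(1)$ and $\beta=1+o(1)$. Direct integration gives

$$-2\langle f_2,q\rangle=A\Big(\beta\,\frac{n+1}2-\alpha\Big)\ge3A,\qquad\|q\|=\Big(\frac{(2n)!}{2^{2n+1}T^{2n}}\Big)^{1/2}\le2^nA\le2N^7A.$$

The risk therefore exceeds $\|r\|^2$ by at least $3A-2T-4A/N^2\ge A\ge N^6$. $\square$

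## 6. Appendix

The facts on Laguerre polynomials used here are in Abramowitz and Stegun (1964, Chapter 22). Let

$$L_j(x)=\sum_{k=0}^j\binom jk\frac{(-x)^k}{k!},\qquad \ell_j(u)=\sqrt2\,L_j(2u)e^{-u}.$$

The $\ell_j$ form an orthonormal basis of $\mathbb L^2(\mathbb R^+)$, and $S_m$ is the set of functions $P(u)e^{-u}$ with $P$ a polynomial of degree less than $m$. Substituting $x=2u$ in the equation $xL_j''+(1-x)L_j'+jL_j=0$ gives

$$-(u\ell_j')'+u\ell_j=(2j+1)\ell_j.$$

Theorem 1 needs nothing more.

Theorem 2 also uses the bound $|L_j(x)|\le e^{x/2}$ for $x\ge0$, that is $|\ell_j|\le\sqrt2$, and the identity

$$\ell_j'=-\ell_j-2\sum_{k<j}\ell_k.\tag{9}$$

The latter follows from $\ell_j'\in S_{j+1}$ and $\langle\ell_j',\ell_k\rangle+\langle\ell_j,\ell_k'\rangle=-\ell_j(0)\ell_k(0)=-2$.

## References

[1] Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions.* Dover, New York.

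[2] Birgé, L. (2001). An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, IMS Lecture Notes Monogr. Ser. **36**, 113–133.

[3] Brockwell, P. J., Ferrazzano, V. and Klüppelberg, C. (2013). High-frequency sampling and kernel estimation for continuous-time moving average processes. *J. Time Series Anal.* **34**, 385–404.

[4] Comte, F. and Genon-Catalot, V. (2021). Nonparametric estimation for i.i.d. Gaussian continuous time moving average models. *Stat. Inference Stoch. Process.* **24**, 149–177. Statements and numbering are quoted from the version hal-02546705v1.

[5] Guessab, A. and Milovanović, G. V. (1994). Weighted $L^2$-analogues of Bernstein's inequality and classical orthogonal polynomials. *J. Math. Anal. Appl.* **182**, 244–249.

[6] Jung, H. S., Kwon, K. H. and Lee, D. W. (1997). Weighted $L^2$ inequalities for classical and semiclassical weights. *J. Inequal. Appl.* **1**, 171–181.

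[7] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–1338.

[8] Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.
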